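\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\tH}{\tilde{\mathcal{H}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\pmin}{\tilde p_{\min}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ECT}{$\mathrm{EC}^2$}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\VoI}{VoI}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Regret}{Regret}

\title{Greedy Optimization of Value of Information:\\ A Short Proof and a Sharp Worst-Case Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the guarantee of Chen, Renders, Haghir Chehreghani and Krause (2017) for selecting tests with the greedy \ECT{} rule on a sample of hypotheses. It states an approximation factor of $2\ln(1/\pmin)+1$ for both the expected and the worst-case cost. The published proof of the expected-cost bound rests on a general covering theorem that has since been refuted.

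We give a short, self-contained proof of the expected-cost bound with its original constant, using one telescoping identity and one harmonic sum. The worst-case bound is false as stated, even for unit costs. We show that the right coefficient of the logarithm is exactly $3$. With this correction to the budget, we also prove the accompanying online regret bound directly, in a stronger form.
\end{abstract}

\section{INTRODUCTION}

Many decisions are preceded by a sequence of costly tests. A technician, for instance, questions a customer until it is clear which repair to make. The \emph{value of information} (VoI) problem asks for the cheapest way to reach the decision that the full set of answers would have supported. Each full set of answers is a \emph{hypothesis}, and there are usually too many of them to list.

\paragraph{Greedy optimization on a sample.}
Chen et al.~\cite{chen} keep a set $\tH$ of hypotheses of total probability $1-\eta$, and run the \ECT{} algorithm of Golovin, Krause and Ray~\cite{gkr} on it. Let $\pmin$ be the least probability in $\tH$ after normalization. Their Theorem~1 makes three claims. The expected cost is at most $2\ln(1/\pmin)+1$ times the optimum, plus $\eta$ times the cost of all tests. The decision is optimal with probability at least $1-\eta$. The worst-case cost is within the same factor of the worst-case optimum. Their Theorem~2 builds on this to bound the regret of an online version.

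\paragraph{Limitations of existing proofs.}
The proof in~\cite{chen} obtains the factor for the expected cost from Theorem~3 of~\cite{gkr}. That theorem has two ingredients: a proof that the \ECT{} objective is adaptive submodular, and the covering theorem of Golovin and Krause~\cite{gk}. Nan and Saligrama~\cite{ns} found an error in the proof of the covering theorem, and Harris and Nagarajan~\cite{hn} disproved its statement. The valid replacements that we know give weaker bounds. One puts the number of tests inside the logarithm~\cite{ekm}. The other compares the cost distributions of the greedy and optimal policies at all time scales, and loses a factor of $4$~\cite{acn}. To our knowledge, the original constant has had no valid proof.

\paragraph{Our contribution.}
First, we prove the first two claims exactly as stated, for arbitrary priors and nonnegative costs. The proof uses no outside result. It adapts the classical charging argument for greedy covering~\cite{chvatal,wolsey}, which Adler and Heeringa~\cite{ah} carried over to decision trees. Adaptive submodularity is read off from a formula for the gain of a test.

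Second, we show that the third claim is false. The same setup yields the factor $3\ln(1/\pmin)+1$ in a few lines, and an explicit family shows that no smaller coefficient is possible.

Finally, we derive the regret bound from a variance estimate, without the reduction to reinforcement learning used in~\cite{chen}.

\section{VALUE OF INFORMATION}\label{sec:voi}

We recall the model of~\cite{chen} and fix notation.

\paragraph{The decision problem.}
A hidden state $Y$ takes finitely many values. There are finitely many decisions $d$, with utilities $u(d,y)\in[0,1]$, and a set $\cT$ of $n$ binary tests, which are independent given $Y$. Test $t$ costs $c(t)\ge0$, and $c(\cT)=\sum_t c(t)$. Let $\cH\subseteq\{0,1\}^n$ be the set of outcome vectors of positive probability. It is partitioned into \emph{decision regions}, where each $h$ is assigned to a decision maximizing $\E[u(d,Y)\mid h]$.

A policy performs distinct tests, choosing each from the earlier outcomes. It is \emph{feasible} if, whenever it stops, all hypotheses of $\cH$ consistent with its observations lie in one region. We write $\cost_{av}$ and $\cost_{wc}$ for its expected and maximum cost over $\cH$.

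\paragraph{The \ECT{} algorithm on a sample.}
Let $\tH\subseteq\cH$ have \emph{coverage} $\P[\tH]=1-\eta>0$, and put
\[
p(h)=\frac{\P[h]}{1-\eta}\quad(h\in\tH),\qquad \pmin=\min_{h\in\tH}p(h).
\]
As in the analysis of~\cite{chen}, the sample is generated once and \ECT{} is run with the prior $p$. Join two hypotheses $h,h'\in\tH$ by an edge of weight $p(h)p(h')$ if they lie in different regions. For $V\subseteq\tH$, let $w(V)\le1/2$ be the total weight of the edges inside $V$. If the outcomes of $t$ divide a nonempty set $V$ into $A$ and $B$, the \emph{gain} of $t$ is the expected weight that it removes:
\begin{equation}\label{eq:gain}
\Delta(t\mid V)=w(V)-\frac{p(A)w(A)+p(B)w(B)}{p(V)}.
\end{equation}
The greedy policy $\pi^g$ maintains the set $V$ of sampled hypotheses consistent with its observations. While $w(V)>0$, it performs a test attaining the lowest \emph{price}
\[
\rho(V)=\min\bigl\{c(t)/\Delta(t\mid V):\ \Delta(t\mid V)>0\bigr\},
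\]
with ties broken by any fixed rule. The minimum exists, since a test separating the ends of an edge has positive gain. Once $w(V)=0$, the policy outputs the decision whose region contains $V$.

\section{OPTIMIZATION OF VOI ON A SAMPLE OF HYPOTHESES}

\subsection{UPPER BOUNDS ON THE COST}

\begin{theorem}\label{thm:main}
Let $\tH$ have coverage $1-\eta$. Let $\OPT$ be any feasible policy on $\cH$, for example an optimal one for either notion of cost.
\begin{enumerate}
\item[(a)] The expected cost satisfies
\[
\cost_{av}(\pi^g)\le\bigl(2\ln(1/\pmin)+1\bigr)\cost_{av}(\OPT)+\eta\,c(\cT).
\]
This remains true whichever tests are performed when the true hypothesis is outside $\tH$.
\item[(b)] With probability at least $1-\eta$, the decision output by $\pi^g$ is optimal.
\item[(c)] The worst-case cost satisfies
\[
\cost_{wc}(\pi^g)\le\bigl(3\ln(1/\pmin)+1\bigr)\cost_{wc}(\OPT).
\]
\end{enumerate}
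\end{theorem}

The complete proof is in \S\ref{sec:gain} and \S\ref{sec:main}. The idea is to run both policies on the same random hypothesis. On average, the weight that greedy has yet to remove equals the sum of the gains still available to the tests of $\OPT$. So each greedy step can be paid for by the tests of $\OPT$ whose gains it lowers. A test that loses a fraction of its gain pays at most that fraction of its cost. A nonzero gain lies between $\pmin^2$ and $1$, so these fractions add up to at most $2\ln(1/\pmin)+1$.

\subsection{A LOWER BOUND ON THE WORST-CASE COST}

Theorem~1 of~\cite{chen} asserts (c) with coefficient $2$. This cannot be achieved.

\begin{theorem}\label{thm:lower}
There is a unit-cost instance with $\tH=\cH$ in which
\[
\cost_{wc}(\pi^g)\ge500\qquad\text{and}\qquad\bigl(2\ln(1/\pmin)+1\bigr)\cost_{wc}(\OPT)<484.
\]
More generally, for all $0<\kappa<3$ and $K>0$ there is such an instance with
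\[
\cost_{wc}(\pi^g)>\bigl(\kappa\ln(1/\pmin)+K\bigr)\cost_{wc}(\OPT).
\]
Both statements hold for every tie-breaking rule, with $\OPT$ optimal for either notion of cost.
\end{theorem}

The discrepancy has a simple source. The worst-case theorem of~\cite{gk}, which is invoked in~\cite{chen}, has two small quantities inside its logarithm: the least nonzero remaining weight, here at least $\pmin^2$, and the least probability of a hypothesis. It therefore gives the coefficient $3$. In particular, we claim no novelty for the bound in (c).

\section{ONLINE LEARNING FOR OPTIMIZING VOI}

Now suppose that the law of $Y$ is known, while the entries of the table $\theta=(\theta_{ty})$ of outcome probabilities have independent Beta priors. In session $\ell=1,\dots,k$, the algorithm of~\cite{chen} draws $\theta^\ell$ from the posterior and enumerates a sample of coverage at least $1-\eta$ under $\theta^\ell$. It runs $\pi^g$ on a fresh case, stopping early if the next test would exceed a fixed budget $\tau$. Call this policy $\pi_\ell$. The hidden state is then revealed and the posterior is updated.

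Let $\VoI_\theta(\pi)$ be the expected utility, under $\theta$, of the best decision given the observations of $\pi$. All policies feasible for $\theta$ have the same value $F(\theta)$, namely that of performing every test. The regret of~\cite{chen}, with the sign chosen to make it nonnegative, is
\[
\Regret(k,\tau)=\sum_{\ell=1}^k\bigl(F(\theta)-\VoI_\theta(\pi_\ell)\bigr).
\]

\begin{theorem}\label{thm:regret}
Let $S$ be the number of observation vectors (sets of test--outcome pairs) at which a session can end. Let $\tau_\ell$ be the bound of Theorem~\ref{thm:main}(c) for the model and sample of session $\ell$. Then
\[
\E[\Regret(k,\tau)]\le\frac S2\sqrt{k(2+\ln k)}+k\eta+\sum_{\ell=1}^k\P[\tau_\ell>\tau].
\]
\end{theorem}

Theorem~2 of~\cite{chen} takes a budget that dominates the worst-case bound of every session. Once that bound is corrected, this makes the last sum vanish. We then recover their estimate $O(\tau S\sqrt{nk\tau\log(Snk\tau)}+k\eta)$, with the factor $\tau^{3/2}\sqrt n$ removed. We do not claim their estimate for the budget with coefficient $2$, since its derivation uses the statement refuted by Theorem~\ref{thm:lower}.

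\section{RELATED WORK}

\paragraph{Charging arguments.}
Applying a harmonic sum to each member of an optimal solution goes back to Chv\'atal~\cite{chvatal} for weighted set cover and Wolsey~\cite{wolsey} for submodular cover. The closest predecessor of our proof is that of Adler and Heeringa~\cite{ah}. They identify a hypothesis under a uniform prior, and charge the greedy tree to the optimal one through pairs of hypotheses. We charge through expected gains, which accommodates decision regions and arbitrary priors.

\paragraph{Adaptive submodular cover.}
For independent outcomes, Hellerstein and Kletenik~\cite{hk} prove bounds of Wolsey's type, and Hellerstein, Kletenik and Parthasarathy~\cite{hkp} recover the bound claimed in~\cite{gk}. Here the outcomes are correlated, as in~\cite{acn,ekm}. We avoid the losses in those two papers because, for \ECT, even a nonzero \emph{expected} gain is at least the weight of one edge. The counterexample of~\cite{hn} lacks the analogous property.

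\paragraph{Other algorithms for decision trees.}
Cicalese, Laber and Saettler~\cite{cls} approximate both costs within $O(\log|\cH|)$. Zhuo and Nagarajan~\cite{zn} and Szyfelbein~\cite{szy} give simple analyses with factors of that order for identifying the hypothesis itself. These bounds do not depend on the prior, but they concern algorithms other than \ECT.

\paragraph{Posterior sampling.}
The regret proof in~\cite{chen} applies a theorem of Osband, Russo and Van Roy~\cite{orv}. Rahbar et al.~\cite{rahbar} give a prior-dependent bound in a related model. From~\cite{orv} we take the observation that the sampled and true models have the same conditional law. Our use of Cauchy--Schwarz follows the pattern of Russo and Van Roy~\cite{rv}.

\section{CONCLUSION}

The expected-cost guarantee for \ECT{} on a sample holds with its original constant. It follows from two properties of the gain: it decreases as hypotheses are removed, and it is either zero or at least $\pmin^2$. In the worst case the coefficient must be raised from $2$ to $3$, and the online guarantee holds once the budget is raised accordingly.

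\appendix

\section{TWO PROPERTIES OF THE GAIN}\label{sec:gain}

Part (i) below is the adaptive submodularity of \ECT, first shown in~\cite{gkr}.

\begin{lemma}\label{lem:gain}
For every test $t$ and all nonempty $V\subseteq V'\subseteq\tH$:
\begin{enumerate}
\item[(i)] $\Delta(t\mid V)\le\Delta(t\mid V')$;
\item[(ii)] either $\Delta(t\mid V)=0$, or $\pmin^2\le\Delta(t\mid V)\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t$ divide $V$ into $A$ and $B$, of masses $a$ and $b$. If either part is empty, the gain is $0$. Otherwise, let $w(A,B)$ be the weight of the edges between the parts. Substituting $w(V)=w(A)+w(B)+w(A,B)$ in \eqref{eq:gain} gives
\[
\Delta(t\mid V)=w(A,B)+\frac{ab}{a+b}\left(\frac{w(A)}a+\frac{w(B)}b\right)\ \ge\ 0.
\]

(i) Both $w(A,B)$ and $ab/(a+b)$ are nondecreasing in $A$ and $B$. By symmetry, it suffices to show that $w(A)/a$ does not decrease when a hypothesis $h$ is added to $A$. Let $m$ be the mass of the part of $A$ outside the region of $h$. Every edge inside $A$ has an end in that part, so $w(A)/a\le m$. Adding $h$ raises the numerator by $m\,p(h)$ and the denominator by $p(h)$, so the ratio does not decrease.

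(ii) If the gain is positive, then $A$ and $B$ are nonempty and $V$ meets at least two regions. The graph on $V$ is then connected, so some edge joins $A$ to $B$. Hence $\pmin^2\le w(A,B)\le\Delta(t\mid V)\le w(V)\le1/2$.
\end{proof}

\section{PROOFS OF THE MAIN THEOREMS}

\subsection{PROOF OF THEOREM~\ref{thm:main}}\label{sec:main}

We read $0/0$ as $0$. If $a_0\ge a_1\ge\dots\ge0$ and all positive terms lie in $[\alpha,\beta]$, where $0<\alpha\le\beta$, then
\begin{equation}\label{eq:harm}
\sum_i\frac{a_i-a_{i+1}}{a_i}\le\ln\frac\beta\alpha+1.
\end{equation}
Indeed, a step between positive terms contributes at most $\ln(a_i/a_{i+1})$, and the step to zero contributes $1$.

Draw $h$ from $p$. Let $t^*_0,t^*_1,\dots$ be the tests that $\OPT$ performs on $h$; all sums over $j$ range over these tests. Let $U_j$ be the set of hypotheses in $\tH$ that agree with $h$ on the first $j$ of them. Define $t_i$ and $V_i$ in the same way for $\pi^g$, keeping $V_i$ constant after the policy stops. For a set $V\subseteq\tH$ containing $h$, put
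\[
D_j(V)=\Delta(t^*_j\mid V\cap U_j).
\]

Fix a nonempty $V$. Given $h\in V$ and the first $j$ observations of $\OPT$, the law of $h$ is $p$ conditioned on $V\cap U_j$. So $D_j(V)$ is the conditional expectation of $w(V\cap U_j)-w(V\cap U_{j+1})$. These differences add up to $w(V)$, because $\OPT$ ends inside one region. Therefore
\begin{equation}\label{eq:tele}
w(V)=\E\Bigl[\sum_jD_j(V)\Bigm|h\in V\Bigr].
\end{equation}
If $w(V)>0$, then Lemma~\ref{lem:gain}(i) and the definition of the price also give
\begin{equation}\label{eq:price}
\rho(V)\,D_j(V)\le\rho(V)\,\Delta(t^*_j\mid V)\le c(t^*_j).
\end{equation}

\paragraph{Bound on the expected cost.}
For each possible value $V$ of $V_i$, the events $V_i=V$ and $h\in V$ coincide. Moreover, $V_{i+1}$ determines $V_i$. We may thus apply \eqref{eq:tele} to both $V_i$ and $V_{i+1}$ inside an expectation conditioned on $V_i$. If $\pi^g$ has not stopped at $V_i$, we obtain
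\begin{align*}
c(t_i)&=\rho(V_i)\,\E\bigl[w(V_i)-w(V_{i+1})\bigm|V_i\bigr]\\
&=\E\Bigl[\sum_j\rho(V_i)\bigl(D_j(V_i)-D_j(V_{i+1})\bigr)\Bigm|V_i\Bigr]\\
&\le\E\Bigl[\sum_jc(t^*_j)\,\frac{D_j(V_i)-D_j(V_{i+1})}{D_j(V_i)}\Bigm|V_i\Bigr].
\end{align*}
The last step uses \eqref{eq:price} and the fact that the differences are nonnegative, by Lemma~\ref{lem:gain}(i).

Take expectations and sum over $i$. For fixed $h$ and $j$, Lemma~\ref{lem:gain} lets us apply \eqref{eq:harm} to the sequence $a_i=D_j(V_i)$, with $\alpha=\pmin^2$ and $\beta=1$. Hence
\[
\E\Bigl[\sum_ic(t_i)\Bigr]\le\bigl(2\ln(1/\pmin)+1\bigr)\,\E\Bigl[\sum_jc(t^*_j)\Bigr].
\]
After multiplication by $1-\eta$, the two expectations become the contributions of $\tH$ to $\cost_{av}(\pi^g)$ and to $\cost_{av}(\OPT)$. As observed in~\cite{chen}, the remaining hypotheses add at most $\eta\,c(\cT)$ to the former and a nonnegative amount to the latter. This proves (a).

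\paragraph{Correctness of the decision.}
A true hypothesis in $\tH$ is never discarded, so it lies in the region that $\pi^g$ outputs. This proves (b).

\paragraph{Bound on the worst-case cost.}
Let $C=\cost_{wc}(\OPT)$. Together, \eqref{eq:tele} and \eqref{eq:price} give $\rho(V)w(V)\le C$. Along the run on any $h\in\tH$ we therefore have
\begin{equation}\label{eq:step}
c(t_i)\le C\,\frac{\Delta(t_i\mid V_i)}{w(V_i)}\le C\left(1-\frac{p(V_{i+1})\,w(V_{i+1})}{p(V_i)\,w(V_i)}\right).
\end{equation}
The second inequality drops from \eqref{eq:gain} the term of the outcome that did not occur. Apply \eqref{eq:harm} to $a_i=p(V_i)w(V_i)$, with $\alpha=\pmin^3$ and $\beta=1$. This bounds the cost of the run by $(3\ln(1/\pmin)+1)C$.

Each greedy test has positive gain, so both of its outcomes occur in the current set. The run on a hypothesis outside $\tH$ thus coincides with the run on some member of $\tH$. This proves (c).\qed

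\subsection{PROOF OF THEOREM~\ref{thm:lower}}

\paragraph{The instance.}
Fix integers $N,r\ge2$ and numbers $\varepsilon,\gamma\in(0,1/2]$ such that
\begin{equation}\label{eq:cond}
3\varepsilon(1-\varepsilon)>(1+\gamma)/r.
\end{equation}
Let $Y=(I,J)$, where $I$ and $J$ are independent and
\begin{align*}
\P[I=i]&=\varepsilon(1-\varepsilon)^{i-1}\quad(1\le i\le N),&\P[I=N+1]&=(1-\varepsilon)^N,\\
\P[J=j]&=\gamma/r\quad(1\le j\le r),&\P[J=0]&=1-\gamma.
\end{align*}
The tests are ``$I=i$?'' for $1\le i\le N$ and ``$J=j$?'' for $1\le j\le r$, all of cost $1$. They are deterministic given $Y$, and together they identify $Y$. The two decisions are ``$J=0$'' and ``$J\ne0$'', with utility $1$ if correct and $0$ otherwise. Take $\tH=\cH$, so that $\pmin=\varepsilon(1-\varepsilon)^{N-1}\gamma/r$.

Any feasible policy must test $J$ until it receives a yes or has tried all $r$ values. By independence and symmetry, tests of $I$ cannot lower the expected number of such tests. So an optimal policy, in either sense, has $\cost_{wc}(\OPT)=r$.

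\paragraph{The greedy run.}
Let $V=\{I\ge i\}$ with $i\le N$. A test of $I$ that succeeds with conditional probability $q$ leaves the proportions of the two regions unchanged. Its outcomes thus multiply $w(V)$ by $q^2$ and $(1-q)^2$, and its gain is
\[
\bigl(1-q^3-(1-q)^3\bigr)w(V)=3q(1-q)\,w(V).
\]
Here $q\le\varepsilon$, with equality only for ``$I=i$?''. A test of $J$ has gain
\[
\bigl(1-(1-\gamma/r)(1-1/r)\bigr)w(V)\le\frac{1+\gamma}r\,w(V).
\]
By \eqref{eq:cond}, the unique greedy choice is ``$I=i$?''. When $I=N+1$, the policy therefore performs all $N$ tests of $I$, and $\cost_{wc}(\pi^g)\ge N$.

\paragraph{Choice of parameters.}
Take $r=4$, $\varepsilon=1/10$, $\gamma=1/25$ and $N=500$. Then \eqref{eq:cond} reads $0.27>0.26$, and
\[
\ln(1/\pmin)=\ln1000+499\ln(10/9)<60.
\]
Since $4(2\cdot60+1)=484$, the first statement follows.

For the second, choose $\beta$ with $1/3<\beta<1/\kappa$, and set $\varepsilon=\beta/r$ and $\gamma=1/r$. Fix $r$ so large that \eqref{eq:cond} holds and $-r\ln(1-\varepsilon)<1/\kappa$. The cost ratio is at least $N/r$. As $N\to\infty$,
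\[
\frac{N/r-K}{\ln(1/\pmin)}\longrightarrow\frac1{-r\ln(1-\varepsilon)}>\kappa,
\]
so every large $N$ gives the required instance.\qed

\subsection{PROOF OF THEOREM~\ref{thm:regret}}

We use the Efron--Stein inequality~\cite[Theorem~3.1]{blm}. It states that if $Z$ is a square-integrable function of finitely many independent variables, and $Z^{(y)}$ results from replacing the $y$th variable by an independent copy, then $\Var Z\le\frac12\sum_y\E(Z-Z^{(y)})^2$.

Write $\E_\ell$ and $\Var_\ell$ for conditioning on the history before session $\ell$. Given that history, $\theta$ and $\theta^\ell$ are independent and identically distributed, and each has independent entries.

\paragraph{Passing to the sampled model.}
If $\tau_\ell\le\tau$, the budget does not interrupt $\pi^g$. Utilities lie in $[0,1]$, so Theorem~\ref{thm:main}(b) then gives $F(\theta^\ell)-\VoI_{\theta^\ell}(\pi_\ell)\le\eta$. Otherwise this difference is at most $1$. Since $\E F(\theta)=\E F(\theta^\ell)$, it remains to prove
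\begin{equation}\label{eq:goal}
\sum_\ell\E\bigl[\VoI_{\theta^\ell}(\pi_\ell)-\VoI_\theta(\pi_\ell)\bigr]\le\frac S2\sqrt{k(2+\ln k)}.
\end{equation}

\paragraph{The contribution of one observation vector.}
The value $\VoI_\theta(\pi)$ is the sum, over the observation vectors $s$ at which $\pi$ stops, of
\[
f_s(\theta)=\max_d\sum_y\P[y]\,\P_\theta[s\mid y]\,u(d,y).
\]
Fix $s$ and put $z_y=\P_\theta[s\mid y]$. Let $\chi_\ell$ indicate that $s$ is a stopping point of $\pi_\ell$, and let $q_\ell=\E_\ell\chi_\ell$. Given the history, $\chi_\ell$ is independent of $\theta$, so Cauchy--Schwarz yields
\begin{equation}\label{eq:cs}
\E_\ell\bigl[\chi_\ell\,(f_s(\theta^\ell)-f_s(\theta))\bigr]
=\E_\ell\bigl[\chi_\ell\,(f_s(\theta^\ell)-\E_\ell f_s(\theta^\ell))\bigr]\le\sqrt{v_\ell},
\end{equation}
where $v_\ell=q_\ell\Var_\ell f_s(\theta)$. The $z_y$ depend on different columns of $\theta$, and $f_s$ is $\P[y]$-Lipschitz in $z_y$. By Efron--Stein,
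\begin{equation}\label{eq:es}
v_\ell\le\sum_y\P[y]^2\,q_\ell\Var_\ell z_y.
\end{equation}

\paragraph{Summing the variances.}
Fix $y$ as well. Call session $\ell$ a \emph{trial} if $\chi_\ell=1$ and its hidden state is $y$. Given the history, this event has probability $q_\ell\P[y]$ and is independent of $\theta$. A trial \emph{succeeds} if it ends at $s$. Whether a session is a trial is settled before its test outcomes are drawn. So, given $\theta$, the results of successive trials are independent coin flips of bias $z_y$. Extend this sequence with further such flips after the last session.

Let $\bar z_N$ be the mean of the first $N$ flips, with $\bar z_0=1/2$, and let $N_\ell$ count the trials before session $\ell$. The history determines $\bar z_{N_\ell}$, so $\Var_\ell z_y\le\E_\ell(z_y-\bar z_{N_\ell})^2$. Distinct trials have distinct values of $N_\ell$. Hence
\begin{align*}
\sum_\ell\E\bigl[q_\ell\,\P[y]\Var_\ell z_y\bigr]
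&\le\E\sum_{\text{trials }\ell}(z_y-\bar z_{N_\ell})^2
\le\sum_{N=0}^{k-1}\E(z_y-\bar z_N)^2\\
&\le\frac14+\sum_{N=1}^{k-1}\frac1{4N}\le\frac{2+\ln k}4.
\end{align*}
With \eqref{eq:es}, this gives $\sum_\ell\E v_\ell\le(2+\ln k)/4$. By Cauchy--Schwarz, $\sum_\ell\E\sqrt{v_\ell}\le\frac12\sqrt{k(2+\ln k)}$. Taking expectations in \eqref{eq:cs} and summing over $\ell$ and the $S$ choices of $s$ proves \eqref{eq:goal}.\qed

\section{ADDITIONAL RESULTS}

\paragraph{Coverage above the threshold.}
Suppose that $\P[\tH]$ exceeds $1-\eta$, and that \ECT{} is run with $p=\P[\,\cdot\mid\tH]$. Theorem~\ref{thm:main} applies with the actual coverage. For $\eta\le1/4$ it also holds verbatim with the nominal value $\pmin=\min_{h\in\tH}\P[h]/(1-\eta)$. Indeed, $\min_hp(h)\ge\frac34\pmin$. Positive gains therefore lie in $[\pmin^2/2,\,1/2]$, and positive values of $p(V)w(V)$ lie in $[\pmin^3/2,\,1/2]$. The ratios $\beta/\alpha$ used in \eqref{eq:harm} are unchanged.

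\paragraph{A probabilistic reading of the worst-case claim.}
One might read the claim of~\cite{chen} as saying only that, with probability at least $1-\eta$, the run is both correct and within the stated cost. This also fails, for every $\eta\in(0,1)$. Scale the prior in Theorem~\ref{thm:lower} by $1-\eta$, and add one unsampled state of mass $\eta$ that answers yes to every test and requires a third decision. The $r$ tests of $J$ still determine the decision, while $\pi^g$ and $\pmin$ are unchanged. The greedy policy errs on the new state and exceeds the cost bound when $I=N+1$. Its probability of success is thus below $1-\eta$.

The coefficient $2$ does survive in the following tail bound.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, let $\lambda\ge0$. With probability at least $(1-\eta)(1-e^{-\lambda}/2)$, the policy $\pi^g$ outputs an optimal decision at cost at most $\bigl(2\ln(1/\pmin)+1+\lambda\bigr)\cost_{wc}(\OPT)$.
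\end{proposition}

\begin{proof}
Condition on $h\in\tH$, so that the decision is optimal. By Theorem~\ref{thm:main}(c) we may assume $C=\cost_{wc}(\OPT)>0$. The first inequality in \eqref{eq:step} gives
\[
c(t_i)\le C\qquad\text{and}\qquad\E[w(V_{i+1})\mid V_i]\le e^{-c(t_i)/C}\,w(V_i).
\]
Let $G_i$ be the cost paid to reach $V_i$. Then $M_i=e^{G_i/C}w(V_i)$ is a nonnegative supermartingale with $M_0\le1/2$. If a run exceeds the stated cost, then just before its last test we have $G_i>(2\ln(1/\pmin)+\lambda)C$ and $w(V_i)\ge\pmin^2$. Thus $M_i>e^\lambda$. Stopping $M$ when it first exceeds $e^\lambda$ and applying Markov's inequality shows that this has probability at most $e^{-\lambda}/2$.
\end{proof}

\end{document}
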